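\documentclass[11pt, a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\D{\mathfrak{D}}
\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\Q{\mathcal{Q}}
\def\bc{\mathbf{c}}
\def\LP{\mathrm{LP}}
\def\GP{\mathrm{GP}}
\def\SED{\mathrm{SED}}
\def\GKL{\mathrm{GKL}}
\def\WCAP{\mathrm{WCAP}}
\def\Fix{\mathrm{Fix}}

\begin{document}

\title{The price of fixing incoherent agents before aggregating them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Esme and Farid advise a coastal town about storms. A hurricane is approaching. It will first make landfall north of the harbour ($X_1$), or south of it ($X_2$), or it will stay at sea ($X_3$). Esme's credences in these three propositions are coherent, and Farid's are not. The town wants one coherent forecast. It might average the two sets of credences and then move to the nearest coherent point in Euclidean distance. Or it might move Farid to the nearest coherent point, $(0.5, 0.5, 0)$, and then average.
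\begin{center}
\begin{tabular}{r|ccc}
& $X_1$ & $X_2$ & $X_3$ \\
\hline
Esme & 0.1 & 0.1 & 0.8 \\
Farid & 0.8 & 0.8 & 0 \\
\hline
Aggregate, then fix & 0.35 & 0.35 & 0.3 \\
Fix, then aggregate & 0.3 & 0.3 & 0.4
\end{tabular}
\end{center}
Whatever the hurricane does, each forecast will have a better Brier score than the advisers have on average. But the first is sure to be better by $0.435$, while the second is only sure to be better by $0.33$. By fixing first, the town gives up about a quarter of the gain in accuracy that it could have guaranteed. How much might it give up in other cases? And could it avoid the loss by fixing or aggregating more ingeniously?

These questions arise from the work of \citet{pettigrew}, who asks when the order of fixing and aggregating makes no difference. For credences over a partition, he pairs squared Euclidean distance ($\SED$) with linear pooling, and generalized Kullback-Leibler divergence ($\GKL$) with geometric pooling.\footnote{I cite results and sections as they are numbered in the arXiv version of September 2017.} One might hope to extend his results to other sets of propositions, at least approximately, by choosing the two steps well. In this paper, I determine limits on any such extension. Call a procedure \emph{two-step} if it first replaces each incoherent agent with a coherent one, leaving coherent agents alone, and then aggregates what results. We ask what fraction of the best guaranteed gain such a procedure can secure for all groups of agents, of all sizes. There are three main results.
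\begin{itemize}
\item Suppose accuracy is measured by $\SED$. Then, on each finite set of propositions, no two-step procedure secures a larger fraction than fixing by $\SED$ and pooling linearly. That fraction is always at least $1/2$. On a partition with $m$ cells, it is exactly $1/(1+\sqrt{1-2/m})$.
\item Suppose accuracy is measured by $\GKL$ and all credences are positive. If the propositions make up $N$ partitions, fixing and then aggregating by $\GKL$ secures at least $1/N$. For each $N$, there are $N$ yes-or-no questions on which no two-step procedure secures more.
\item Suppose accuracy is measured by an additive Bregman divergence whose generator has a positive, continuous second derivative. Then no two-step procedure secures more than $1/2$ on two propositions, one of which strictly entails the other. If agents are fixed by minimizing that same divergence from coherence, then $1/2$ can be secured on all finite sets of propositions only when the divergence is a multiple of $\SED$.
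\end{itemize}

Section \ref{setup} describes the framework, and section \ref{price} defines the \emph{price} of a procedure, which is the reciprocal of the fraction it secures. Section \ref{main} states the main results. Section \ref{significance} asks what they mean for Pettigrew's No Dilemmas argument and for the choice of a divergence, and section \ref{conclusion} concludes. All proofs are in the Appendix.

\section{Fixing and aggregating credences}\label{setup}

An \emph{agenda} $\F$ is a finite, non-empty set of contingent propositions, and a credence function is a point of $[0,1]^\F$. We identify worlds that agree on $\F$. The omniscient credence function $v_w$ at world $w$ gives 1 to the truths at $w$ and 0 to the falsehoods. The set $P_\F$ of coherent credence functions is the convex hull of the $v_w$. We do not assume that $\F$ is a partition.

Throughout, $\varphi$ is a continuous function on $[0,1]$ with a continuous and positive second derivative on $(0,1)$. It generates an additive Bregman divergence $\D$ \citep{bregman}:
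\[
d(x, y) = \varphi(x) - \varphi(y) - \varphi'(y)(x-y), \qquad \D(c, c') = \sum_{X \in \F} d(c(X), c'(X)).
\]
By a \emph{divergence} I will always mean one of this kind. We obtain $\SED$ from $\varphi(x) = x^2$, and $\GKL$ from $\varphi(x) = x \log x - x$.

The derivative $\varphi'$ may be infinite at 0 or 1. Call $c$ \emph{admissible} if $\varphi'(c(X))$ is finite for every $X$. For $\SED$, all credence functions are admissible. For $\GKL$, the admissible ones are those that assign only positive credences. Agents, aggregates, and second arguments of $\D$ will always be admissible, so no divergence we meet is infinite.

A \emph{profile} $\bc$ consists of admissible credence functions $c_1, \ldots, c_n$, for some $n \geq 1$, with non-negative weights $\alpha_1, \ldots, \alpha_n$ that sum to 1. We will use two of Pettigrew's operations, fixing and the Weighted Coherent Approximation Principle:\footnote{These are his $\Fix_{\D_1}$ and $\WCAP_{\D_1}$, which minimize divergence \emph{from} coherence. The second generalizes a method of \citet{osherson} and \citet{predd2008}. Lemma \ref{projection} shows that both are well defined.}
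\[
\Fix_\D(c) = \underset{p \in P_\F}{\mathrm{arg\, min}}\ \D(p, c), \qquad
\WCAP_\D(\bc) = \underset{p \in P_\F}{\mathrm{arg\, min}}\ \sum^n_{k=1} \alpha_k \D(p, c_k).
\]
As he shows, $\WCAP_\D$ agrees with aggregating by $\D$ and then fixing by $\D$. Our subject is the opposite order.
\begin{quote}
\textbf{Two-step procedures } A \emph{fixing method} $R$ takes each admissible credence function to a coherent admissible one, with $R(c) = c$ whenever $c$ is coherent. An \emph{aggregation method} $T$ takes each profile of coherent agents to an admissible credence function. The \emph{two-step procedure} $T \circ R$ applies $R$ to each agent, keeps the weights, and applies $T$ to the resulting profile.
\end{quote}
Neither step needs to be continuous or to minimize anything, and both may be tailored to $\F$ and $\D$.\footnote{The requirement that $R$ leave coherent agents alone is essential. Without it, $R$ could be an injective code from which $T$ recovers the original profile.} So the definition covers linear pooling ($\LP$) and geometric pooling ($\GP$), combined with any way of fixing.

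The \emph{standard} two-step procedure for $\D$ is $\WCAP_\D \circ \Fix_\D$. For $\SED$, this is $\LP \circ \Fix_\SED$. For $\GKL$ on a partition, it is $\GP \circ \Fix_\GKL$.\footnote{Esme and Farid show that $\LP$ and $\Fix_\SED$ need not commute, even on a partition. Pettigrew's Proposition 1(i) fixes by adding a constant to every credence, which would give Farid $-0.2$ in $X_3$. So his Proposition 2(i) needs the proviso that no credence is made negative, and the second equality of his Theorem 11 does not hold in general. The truncated form of the projection is standard \citep{wang}, and as I recall the journal version of his paper uses it. I claim no novelty for the bare failure of commutation.}

\section{Guaranteed accuracy and its price}\label{price}

Following the accuracy-first approach, we take the inaccuracy of $c$ at $w$ to be $\D(v_w, c)$. For $\SED$, this is the Brier score. We compare an aggregate with the agents it is meant to replace.
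\begin{quote}
\textbf{Guaranteed gain } The guaranteed gain of $q$ for the profile $\bc$ is
\[
G(q; \bc) = \min_w \left( \sum^n_{k=1} \alpha_k \D(v_w, c_k) - \D(v_w, q) \right).
\]
\end{quote}
It is the margin by which $q$ is sure to beat the expected score of an agent chosen at random according to the weights. Now let
\[
V(\bc) = \min_{p \in P_\F} \sum^n_{k=1} \alpha_k \D(p, c_k).
\]
\begin{proposition}\label{maximin}
For every admissible $q$, we have $G(q; \bc) \leq V(\bc)$, with equality iff $q = \WCAP_\D(\bc)$.
\end{proposition}
This is essentially known, and it serves only as our benchmark.\footnote{For one agent, the guarantee comes from the dominance argument of \citet{predd2009}. See also \citet{debona} and \citet[Theorem 2]{hess}, and \citet{mohri} for the maximin property of the projection. For coherent agents on a partition, \citet[Theorem 4.1]{neyman} prove a maximin theorem of this form, generalizing \citet{chun}.} It lets us put a number on a failure to commute.
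\begin{definition}
The \emph{price} of a two-step procedure $M$, relative to $\F$ and $\D$, is the least $\rho \geq 1$ such that
\[
V(\bc) \leq \rho \cdot G(M(\bc); \bc) \quad \mbox{for all profiles } \bc.
\]
If there is no such $\rho$, the price is infinite.
\end{definition}
A procedure has price 1 just in case it always agrees with $\WCAP_\D$. One with price 2 always secures half of the best guarantee, and cannot be relied on for any larger fraction.\footnote{Worst-case ratios of this sort, and lower bounds obtained from inputs that a rule cannot distinguish, are familiar from the study of distortion in voting \citep{procaccia}. Other questions about order have been studied recently. \citet{kotawala} compares local and global repair when each proposition is assigned to a single forecaster. \citet{hu} ask when enforcing a constraint commutes with extracting a summary or a decision. I know of no earlier bounds on the ratio defined here.}

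The price of the standard procedure can be read off from triangles of credence functions.
\begin{proposition}\label{formula}
For any agenda and divergence, the price of $\WCAP_\D \circ \Fix_\D$ is
\[
\sup \frac{\D(a, b)}{\D(a, \Fix_\D(b)) + \D(\Fix_\D(b), b)},
\]
where the supremum is over coherent $a$ and admissible $b \neq a$.
\end{proposition}
By the generalized Pythagorean theorem, each of these ratios is at least 1. The price measures how far that theorem can be from holding with equality.

\section{The main results}\label{main}

\subsection{Squared Euclidean distance}

Take an incoherent $b$, its fix $y = \Fix_\SED(b)$, and a coherent $a \neq y$. Let $\gamma(\F)$ be the supremum, over all such choices, of the cosine of the angle between $b - y$ and $y - a$. If there are no incoherent credence functions on $\F$, let $\gamma(\F) = 0$. We always have $0 \leq \gamma(\F) \leq 1$. It is large when fixing can move one agent almost directly towards another.

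\begin{theorem}\label{sed}
Suppose accuracy is measured by $\SED$, and let $\F$ be any agenda.
\begin{enumerate}
\item[\emph{(i)}] The price of $\LP \circ \Fix_\SED$ is $1 + \gamma(\F)$. In particular, it is at most 2.
\item[\emph{(ii)}] Every two-step procedure has price at least $1 + \gamma(\F)$.
\item[\emph{(iii)}] If $\F$ is a partition with $m \geq 2$ cells, then $\gamma(\F) = \sqrt{1 - 2/m}$.
\end{enumerate}
\end{theorem}
So Pettigrew's pairing of $\SED$ with linear pooling is optimal on each agenda taken separately, including those on which the two fail to commute. On a two-cell partition its price is 1. On three cells, no two-step procedure can promise even 64\% of the best guarantee, and as the number of cells grows the figure falls towards 50\%.

Why can no ingenuity help? Suppose that nearly everyone has the coherent credences $a$, while one dissenter has the incoherent credences $b$. After fixing, this group looks exactly like one in which the dissenter held $R(b)$ all along. The aggregation method must return the same answer for both. If that answer moves far enough from $a$ to do justice to the first group, there will be a world at which it is less accurate than the second group is on average. Lemma \ref{two-profiles} makes this precise, and it drives the lower bounds in all three of our theorems.

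\subsection{Generalized Kullback-Leibler divergence}

Say that $\F$ \emph{consists of $N$ questions} if it is the union of $N$ partitions, no two of which share a proposition. The questions may have any number of answers and may be logically related in any way. Every agenda that is closed under negation consists of yes-or-no questions.

Here is the example we will need. Let $Y$ say that the hurricane makes landfall, and let $X_1, \ldots, X_{N-1}$ now say that it strikes each of $N-1$ towns. Each $X_i$ entails $Y$, and given $Y$ any combination of the $X_i$ is possible. Let $\E_N$ contain these $N$ propositions and their negations.

\begin{theorem}\label{gkl}
Suppose accuracy is measured by $\GKL$, so that agents have positive credences.
\begin{enumerate}
\item[\emph{(i)}] If $\F$ consists of $N$ questions, the price of $\WCAP_\GKL \circ \Fix_\GKL$ is at most $N$.
\item[\emph{(ii)}] On $\E_N$, every two-step procedure has price at least $N$.
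\end{enumerate}
\end{theorem}
When $N = 1$, part (i) says that $\GP \circ \Fix_\GKL = \WCAP_\GKL$, as in Pettigrew's Proposition 5(ii). His result is thus the first of a sequence of bounds, none of which can be improved by changing either step.

For the standard procedure, the loss can be large in absolute terms, even with two equally weighted agents. Let $N \geq 2$, and suppose both have credence $1/2$ in each $X_i$. Esme has log-odds $L$ in $Y$, and Farid has log-odds $-L$, where $L$ is large. For each agent, the credences in a proposition and its negation sum to 1. Then $\WCAP_\GKL$ gives credence $1/2$ to everything, and guarantees a gain of $L/2 + O(1)$. But fixing Farid shrinks his log-odds in $Y$ to $-L/N$, so that Esme overwhelms him. The standard procedure is nearly certain of $Y$, and it guarantees only $L/(2N) + O(1)$. Section \ref{example} checks these figures.

\subsection{Other Bregman divergences}

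Could another divergence beat the price of 2? Say that an agenda has an \emph{interior constraint} if some point on the relative boundary of $P_\F$ assigns only credences strictly between 0 and 1. The simplest example is $\{X, Y\}$, where $X$ strictly entails $Y$. There, coherence demands that $c(X) \leq c(Y)$, and $(1/2, 1/2)$ lies on the boundary.

We also need the best constant in the relaxed triangle inequality for $d$:\footnote{Relaxed triangle inequalities for Bregman divergences are also used in the analysis of clustering; see \citet{ackermann}.}
\[
\tau(\varphi) = \sup \left\{ \frac{d(s, t)}{d(s, x) + d(x, t)} \ :\ s, x, t \in (0,1),\ s \neq t \right\}.
\]

\begin{theorem}\label{general}
Suppose accuracy is measured by the divergence $\D$ generated by $\varphi$, where $\varphi$ is as in section \ref{setup}.
\begin{enumerate}
\item[\emph{(i)}] On any agenda with an interior constraint, every two-step procedure has price at least 2.
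\item[\emph{(ii)}] On every agenda, the price of $\WCAP_\D \circ \Fix_\D$ is at most $\tau(\varphi)$.
\item[\emph{(iii)}] For each $\rho_0 < \tau(\varphi)$, there is an agenda on which every procedure of the form $T \circ \Fix_\D$ has price greater than $\rho_0$.
\item[\emph{(iv)}] $\tau(\varphi) \geq 2$, with equality iff $\D$ is a positive multiple of $\SED$. If $\varphi'$ is unbounded, then $\tau(\varphi) = \infty$.
\end{enumerate}
\end{theorem}
So, for someone who fixes by $\Fix_\D$ and then aggregates as well as possible, the worst price over all agendas is exactly $\tau(\varphi)$. This gives a characterization of $\SED$ that mentions no particular pooling rule: up to scale, it is the only divergence for which such a person can always keep half of the best guarantee.

\section{What the results mean}\label{significance}

\subsection{The No Dilemmas argument revisited}

In his section 8.2, Pettigrew considers an argument that the different routes to a coherent aggregate ought to agree. If they disagreed, and nothing favoured one of them, our choice would be arbitrary. Theorem \ref{general}(i) shows that this demand cannot be met on an agenda with an interior constraint. Nor can it be nearly met, if we judge nearness by the fraction of guaranteed gain that is kept. None of our divergences, with any pair of methods, brings the price below 2.

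Anyone who values guaranteed accuracy has a way out of the dilemma, since Proposition \ref{maximin} tells them to aggregate first. Our theorems say how much is at stake. The reason they supply is a maximin reason, and it does not rest on dominance. In the opening example, fixing first does better if the hurricane stays at sea.

\subsection{Choosing a divergence}

Sometimes we have to fix first. An elicitation program may correct each expert's answers as they are entered and store only the corrected version.\footnote{Procedures that retain more, such as those that weight experts by how incoherent they were \citep{karvetski}, are not two-step in my sense. The lower bounds do not apply to them.} Our results tell the designer of such a program what to expect from each measure of accuracy.

On a single partition with three or more cells, the comparison favours $\GKL$. Its proponent loses nothing by fixing first, while the proponent of $\SED$ may lose more than a third. Over many related questions, the comparison is reversed. The proponent of $\SED$ never loses more than half, while the proponent of $\GKL$ may lose nearly everything. This lends some support to the preference for $\SED$ that Pettigrew reaches on other grounds in his section 9. Each party is here judged by its own measure, however, so the results do not say which measure is correct.

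\section{Conclusion}\label{conclusion}

Fixing an agent discards information, and in general no later aggregation can make up for it. We have found the least possible price of fixing first for $\SED$ on every agenda, and for $\GKL$ in the worst case over agendas of $N$ questions. In both cases the standard procedure attains it.

I leave two questions open. First, the lower bounds against arbitrary procedures use large groups with one dissenter, and I have not determined the least price for groups of a fixed size. Second, Theorem \ref{general}(iii) assumes that agents are fixed by $\Fix_\D$. For a general divergence, I do not know whether another fixing method can bring the worst price below $\tau(\varphi)$, though none can bring it below 2.

\section{Appendix: Proofs}

We write $\langle \cdot, \cdot \rangle$ and $|\cdot|$ for the Euclidean inner product and norm on $\mathbb{R}^\F$. For admissible $c$, let $\theta(c)$ be the vector with entries $\varphi'(c(X))$. Expanding the definitions gives the familiar three-point identity: for admissible $c, p$ and any credence function $z$,
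\begin{equation}\label{three}
\D(z, c) = \D(z, p) + \D(p, c) + \langle \theta(c) - \theta(p),\ p - z \rangle.
\end{equation}
For a profile $\bc$ and an admissible $q$, define
\[
g_{\bc, q}(z) = \sum^n_{k=1} \alpha_k \D(z, c_k) - \D(z, q).
\]
The terms $\varphi(z(X))$ cancel, so $g_{\bc,q}$ is affine in $z$. Hence
\begin{equation}\label{affine}
G(q; \bc) = \min_{z \in P_\F} g_{\bc, q}(z).
\end{equation}
A point in the relative interior of $P_\F$ is a mixture of all the $v_w$ with positive weights. Since each proposition is contingent, such a point lies in $(0,1)^\F$ and is admissible.

\subsection{Three lemmas}

The first lemma is standard.

\begin{lemma}\label{projection}
The function $\sum_k \alpha_k \D(\cdot, c_k)$ has a unique minimizer on $P_\F$, and this minimizer is admissible. An admissible $p \in P_\F$ is the minimizer iff
\[
\Big\langle \sum_k \alpha_k \theta(c_k) - \theta(p),\ p - z \Big\rangle \geq 0 \quad \mbox{for all } z \in P_\F.
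\]
\end{lemma}
\emph{Proof.} The function is continuous and strictly convex, and $P_\F$ is compact and convex. So there is a unique minimizer $p$. For $z$ in the relative interior of $P_\F$, the one-sided derivative at $p$ in the direction $z - p$ is
\[
\sum_{X \in \F} \Big( \varphi'(p(X)) - \sum_k \alpha_k \varphi'(c_k(X)) \Big) \big( z(X) - p(X) \big).
\]
The only possible infinite values of $\varphi'$ are $-\infty$ at 0 and $+\infty$ at 1, and either would contribute $-\infty$ to this sum. That would contradict minimality, so $p$ is admissible. The stated condition is then the first-order condition for minimizing a convex function on a convex set. \hfill $\Box$\bigskip

Given $a$ and $c$, let $[a, c]_n$ be the profile of $n$ equally weighted agents in which the first $n-1$ have credence function $a$ and the last has $c$.

\begin{lemma}\label{dissenter}
Let $a$ be in the relative interior of $P_\F$, and let $c$ be admissible. Then $n V([a,c]_n) \leq \D(a, c)$. As $n \to \infty$,
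\[
\WCAP_\D([a,c]_n) \to a \quad \mbox{and} \quad n V([a,c]_n) \to \D(a,c).
\]
\end{lemma}
\emph{Proof.} Let $p_n = \WCAP_\D([a,c]_n)$. Since $a$ is a candidate in the minimization,
\[
(n-1) \D(p_n, a) + \D(p_n, c) = n V([a,c]_n) \leq \D(a, c).
\]
So $\D(p_n, a) \to 0$, and $p_n \to a$ by compactness and the continuity of $\D(\cdot, a)$. Finally, $nV([a,c]_n)$ lies between $\D(p_n, c)$ and $\D(a, c)$, and the former tends to the latter. \hfill $\Box$

\begin{lemma}\label{two-profiles}
Suppose $T \circ R$ has finite price $\rho$. Let $b$ be admissible and let $\hat b = R(b)$.
\begin{enumerate}
\item[\emph{(i)}] $\D(z, \hat b) \leq \D(z, b)$ for all $z \in P_\F$.
\item[\emph{(ii)}] If $a = \lambda z + (1 - \lambda) z'$, where $z, z' \in P_\F$ and $0 < \lambda < 1$, then
\[
\D(a, b) \leq \rho \left( \frac{\D(a, \hat b)}{\lambda} + \D(z, b) - \D(z, \hat b) \right).
\]
\end{enumerate}
\end{lemma}
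\emph{Proof.} Since $V \geq 0$ and $\rho$ is finite, the output of the procedure always has non-negative guaranteed gain. So, by (\ref{affine}), if $q$ is the output for $\bc$, then $g_{\bc,q} \geq 0$ on $P_\F$. Also, $R(\hat b) = \hat b = R(b)$, so replacing $b$ by $\hat b$ in a profile does not change the output.

(i) Let $q$ be the output for the single agent $\hat b$. Evaluating $g$ at $\hat b$ gives $-\D(\hat b, q) \geq 0$, so $q = \hat b$. Thus $\hat b$ is also the output for the single agent $b$. The non-negativity of $g$ for that profile is the claim.

(ii) Both sides are continuous in $z'$. So we may assume that $z'$, and hence $a$, is in the relative interior of $P_\F$. Let $q$ be the common output for $[a, b]_n$ and $[a, \hat b]_n$. Let $g$ and $\hat g$ be the corresponding affine functions for these two profiles. Since $\hat g(z') \geq 0$,
\[
\lambda \hat g(z) \leq \hat g(a) = \frac{1}{n} \D(a, \hat b) - \D(a, q) \leq \frac{1}{n} \D(a, \hat b).
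\]
Moreover, $g(z) = \hat g(z) + \frac{1}{n}(\D(z, b) - \D(z, \hat b))$. By (\ref{affine}) and the definition of price,
\[
n V([a,b]_n) \leq \rho\, n\, g(z) \leq \rho \left( \frac{\D(a, \hat b)}{\lambda} + \D(z, b) - \D(z, \hat b) \right).
\]
Now let $n \to \infty$ and apply Lemma \ref{dissenter}. \hfill $\Box$

\subsection{Proof of Proposition \ref{maximin}}

Let $p = \WCAP_\D(\bc)$. By (\ref{affine}),
\[
G(q; \bc) \leq g_{\bc,q}(p) = V(\bc) - \D(p, q),
\]
which is less than $V(\bc)$ unless $q = p$. And by (\ref{three}) and Lemma \ref{projection}, for all $z \in P_\F$,
\begin{equation}\label{pyth}
g_{\bc,p}(z) = V(\bc) + \Big\langle \sum_k \alpha_k \theta(c_k) - \theta(p),\ p - z \Big\rangle \geq V(\bc).
\end{equation}
So $G(p; \bc) = V(\bc)$. \hfill $\Box$

\subsection{Proof of Proposition \ref{formula}}

Let $S$ be the supremum in the statement. Taking $b$ coherent shows that $S \geq 1$.

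First, we show that the price is at most $S$, assuming $S$ finite. Given a profile $\bc$, let $p_k = \Fix_\D(c_k)$, and let $p$ be the result of applying $\WCAP_\D$ to $p_1, \ldots, p_n$. Apply (\ref{pyth}) to each single agent $c_k$, and then to the fixed profile. For all $z \in P_\F$, this gives
\[
\D(z, c_k) \geq \D(z, p_k) + \D(p_k, c_k), \qquad \sum_k \alpha_k \D(z, p_k) - \D(z, p) \geq \sum_k \alpha_k \D(p, p_k).
\]
Therefore
\[
G(p; \bc) \geq \sum_k \alpha_k \big( \D(p, p_k) + \D(p_k, c_k) \big) \geq \frac{1}{S} \sum_k \alpha_k \D(p, c_k) \geq \frac{V(\bc)}{S}.
\]

Next, suppose the price $\rho$ is finite. We show that $S \leq \rho$. Take an admissible $b$, let $y = \Fix_\D(b)$, and let $a$ be in the relative interior of $P_\F$. The output for $[a,b]_n$ is $q_n = \WCAP_\D([a,y]_n)$. By Lemma \ref{dissenter}, $q_n$ is in the relative interior for large $n$. By (\ref{pyth}), the affine function $g_{[a,y]_n, q_n}$ attains its minimum over $P_\F$ at $q_n$. So it is constant on $P_\F$, with value $V([a,y]_n) \leq \D(a,y)/n$. Hence
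\[
G(q_n; [a,b]_n) \leq g_{[a,b]_n, q_n}(y) = g_{[a,y]_n, q_n}(y) + \frac{\D(y,b)}{n} \leq \frac{\D(a,y) + \D(y,b)}{n}.
\]
Thus $nV([a,b]_n) \leq \rho(\D(a,y) + \D(y,b))$. Letting $n \to \infty$ gives $\D(a,b) \leq \rho(\D(a,y) + \D(y,b))$. By continuity, this holds for all coherent $a$. \hfill $\Box$

\subsection{Proof of Theorem \ref{sed}}

Let $b$ be incoherent, and put $y = \Fix_\SED(b)$ and $r = b - y$. By Lemma \ref{projection}, $\langle r, y - a \rangle \geq 0$ for all coherent $a$.\bigskip

\noindent \emph{Proof of Theorem \ref{sed}(i) and (ii).} For any coherent $a$,
\begin{align*}
|a - b|^2 & = |a - y|^2 + |r|^2 + 2 \langle r, y - a \rangle \\
& \leq |a - y|^2 + |r|^2 + 2 \gamma(\F)\, |r|\, |a - y| \\
& \leq (1 + \gamma(\F)) \big( |a - y|^2 + |r|^2 \big).
\end{align*}
The ratio in Proposition \ref{formula} is 1 when $b$ is coherent. So the price of $\LP \circ \Fix_\SED$ is at most $1 + \gamma(\F)$, and it remains only to prove (ii).

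Suppose $T \circ R$ has finite price $\rho$. Let $K$ be the convex cone generated by $P_\F - y$. Since $P_\F$ is a polytope, $K$ is closed, and for each $k \in K$ we have $y + tk \in P_\F$ for all small $t > 0$. Let $u$ be the point of $K$ nearest to $-r$. Then $\langle -r - u, k \rangle \leq 0$ for all $k \in K$, with equality for $k = u$. So
\begin{equation}\label{cone}
\langle -r, u \rangle = |u|^2, \qquad 0 \leq \langle -r, k \rangle \leq \langle u, k \rangle \leq |u|\,|k| \quad \mbox{for all } k \in K.
\end{equation}
Thus each cosine that $b$ contributes to the definition of $\gamma(\F)$ is at most $|u|/|r|$. It therefore suffices to show that $\rho \geq 1 + |u|/|r|$. We may assume that $u \neq 0$.

Put $e = (|r|/|u|)\, u$, so that $|e| = |r|$. Choose $0 < t_0 \leq 1$ with $y + t_0 e \in P_\F$. For $0 < t < t_0$, let
\[
a_t = y + te, \qquad b_t = y + tr, \qquad \hat b_t = R(b_t), \qquad \lambda = 1 - t/t_0.
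\]
The point $b_t$ lies between $y$ and $b$, so it is a credence function. And $a_t = \lambda y + (1 - \lambda)(y + t_0 e)$. So we can apply Lemma \ref{two-profiles} to $a_t$ and $b_t$ with $z = y$.

Since $\hat b_t - y \in K$, (\ref{cone}) gives $\langle e, \hat b_t - y \rangle \geq 0$, and hence
\[
|a_t - \hat b_t|^2 \leq t^2 |r|^2 + |y - \hat b_t|^2.
\]
By Lemma \ref{two-profiles}(i), $t^2|r|^2 - |y - \hat b_t|^2 \geq 0$. Dividing this quantity by $\lambda$ cannot decrease it, so
\[
\frac{|a_t - \hat b_t|^2}{\lambda} + |y - b_t|^2 - |y - \hat b_t|^2 \leq \frac{2 t^2 |r|^2}{\lambda}.
\]
On the other hand, (\ref{cone}) gives $\langle e, -r \rangle = |r|\,|u|$, so
\[
|a_t - b_t|^2 = t^2 |e - r|^2 = 2t^2|r|^2 \left( 1 + \frac{|u|}{|r|} \right).
\]
Lemma \ref{two-profiles}(ii) now yields $\rho \geq \lambda (1 + |u|/|r|)$. Let $t \to 0$. \hfill $\Box$\bigskip

\noindent \emph{Proof of Theorem \ref{sed}(iii).} Index the coordinates by the cells of the partition, and let $\kappa = \langle r, y \rangle$. Applying $\langle r, y - a \rangle \geq 0$ to the omniscient credence functions shows that $r_i \leq \kappa$ for all $i$. Since $\kappa$ is the $y$-weighted average of the $r_i$, we have $r_i = \kappa$ whenever $y_i > 0$.

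If every $y_i$ is positive, then $r$ is a constant vector, which is orthogonal to $y - a$ for every coherent $a$. So suppose some $y_i$ is 0. For every such $i$, we have $r_i = b_i \geq 0$. Hence $0 \leq r_i \leq \kappa$ for all $i$, and $\kappa > 0$ because $r \neq 0$. No $y_i$ equals 1, since otherwise $b_i = 1 + \kappa > 1$. So at least two of the $y_i$ are positive. Writing $s = \sum_i r_i$, we get
\[
s \geq 2 \kappa \quad \mbox{and} \quad |r|^2 \leq \kappa s \leq s^2/2.
\]
The component of $r$ orthogonal to the constant vectors therefore has squared length
\[
|r|^2 - s^2/m \leq (1 - 2/m) |r|^2.
\]
Since $y - a$ is orthogonal to the constant vectors, it follows that $\gamma(\F) \leq \sqrt{1 - 2/m}$.

This settles the case $m = 2$. For $m \geq 3$, take $b = (1, 1, 0, \ldots, 0)$, so that $y = r = (\frac12, \frac12, 0, \ldots, 0)$, and let $a$ be uniform. Then $\langle r, y - a \rangle = |y - a|^2 = \frac12 - \frac1m$ and $|r|^2 = \frac12$. So the cosine is $\sqrt{1 - 2/m}$. \hfill $\Box$

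\subsection{Proof of Theorem \ref{gkl}}

In this section and the next, $\D$ is $\GKL$.\bigskip

\noindent \emph{Proof of Theorem \ref{gkl}(i).} Let the questions be $\Q_1, \ldots, \Q_N$. Write $\D_j$ for the part of the sum defining $\D$ that ranges over $\Q_j$, so that $\D = \sum_j \D_j$ and each $\D_j \geq 0$. Take a coherent $a$ and an admissible $b$, and put $y = \Fix_\D(b)$ and $r = \theta(b) - \theta(y)$. The plan is to match $a$ one question at a time, using points at which the Pythagorean theorem holds with equality \citep[cf.][]{csiszar}.

Choose a probability distribution $\mu$ over the worlds with $y = \sum_w \mu(w) v_w$. By Lemma \ref{projection}, the numbers $\langle r, y - v_w \rangle$ are non-negative. Their $\mu$-average is 0. So $\langle r, y - v_w \rangle = 0$ whenever $\mu(w) > 0$.

For each $j$, let $\mu_j$ come from $\mu$ by Jeffrey conditionalization \citep{jeffrey} on the credences that $a$ assigns to $\Q_j$. That is,
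\[
\mu_j(w) = \mu(w) \frac{a(X)}{y(X)}, \quad \mbox{where $X$ is the member of $\Q_j$ true at $w$.}
\]
This is well defined because $y$ is admissible. Let $z_j = \sum_w \mu_j(w) v_w$. Then $z_j$ agrees with $a$ on $\Q_j$. Since $\mu_j$ vanishes wherever $\mu$ does, $\langle r, y - z_j \rangle = 0$. So, by (\ref{three}),
\begin{equation}\label{one-question}
\D_j(a, b) = \D_j(z_j, b) \leq \D(z_j, b) = \D(z_j, y) + \D(y, b).
\end{equation}
Both $z_j$ and $y$ sum to 1 on each question $\Q_i$. Applying the log sum inequality \citep[Theorem 2.7.1]{cover} within each cell of $\Q_i$, with $0 \log 0 = 0$, we get
\[
\D_i(z_j, y) = \sum_{X \in \Q_i} z_j(X) \log \frac{z_j(X)}{y(X)} \leq \sum_{w : \mu(w) > 0} \mu_j(w) \log \frac{\mu_j(w)}{\mu(w)} = \D_j(a, y).
\]
Summing over $i$ gives $\D(z_j, y) \leq N \D_j(a, y)$. Substitute this into (\ref{one-question}) and sum over $j$:
\[
\D(a, b) \leq N \big( \D(a, y) + \D(y, b) \big).
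\]
The result follows by Proposition \ref{formula}. \hfill $\Box$\bigskip

\noindent \emph{Proof of Theorem \ref{gkl}(ii).} Suppose $T \circ R$ has finite price $\rho$ on $\E_N$. If $c$ sums to 1 on each question, then $\D(v_w, c)$ is the sum of $\log (1/c(Z))$ over the $N$ propositions $Z \in \E_N$ that are true at $w$. We use three omniscient credence functions. At $v_0$, the propositions $Y, X_1, \ldots, X_{N-1}$ are all false. At $v_1$, they are all true. At $v_Y$, only $Y$ is true.

Take $\Lambda \geq \log 2$. Let $b(Y) = e^{-\Lambda}$ and $b(X_i) = 1/2$, with complementary credences in the negations. Let $\hat b = R(b)$. Since $\hat b$ is coherent, $\hat b(X_i) \leq \hat b(Y)$ for each $i$. So Lemma \ref{two-profiles}(i), applied at $v_1$ and at $v_0$, gives
\begin{gather*}
N \log \frac{1}{\hat b(Y)} \leq \D(v_1, \hat b) \leq \D(v_1, b) \leq \Lambda + N \log 2, \\
\D(v_0, \hat b) \leq \D(v_0, b) \leq N \log 2.
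\end{gather*}
Since $v_Y$ and $v_0$ differ only over $Y$ and its negation, we also have $\D(v_Y, \hat b) \leq \D(v_0, \hat b) + \log(1/\hat b(Y))$.

Now take $0 < s < 1$ and let $a = (1-s) v_0 + s v_Y$. By the convexity of $\D(\cdot, \hat b)$,
\[
\D(a, \hat b) \leq \D(v_0, \hat b) + s \log \frac{1}{\hat b(Y)} \leq \frac{s \Lambda}{N} + (N+1) \log 2.
\]
Keeping only the terms for $Y$ and its negation,
\[
\D(a, b) \geq s \log \frac{s}{e^{-\Lambda}} + (1-s) \log \frac{1-s}{1 - e^{-\Lambda}} \geq s \Lambda - \log 2.
\]
Lemma \ref{two-profiles}(ii), with $z = v_0$ and $\lambda = 1 - s$, therefore gives
\[
s\Lambda - \log 2 \leq \rho \left( \frac{s\Lambda/N + (N+1)\log 2}{1 - s} + N \log 2 \right).
\]
Divide by $\Lambda$ and let $\Lambda \to \infty$. We obtain $\rho \geq (1-s)N$. Now let $s \to 0$. \hfill $\Box$

\subsection{The example following Theorem \ref{gkl}}\label{example}

Every credence function in the example sums to 1 on each question. Such a function is determined by its log-odds in $Y, X_1, \ldots, X_{N-1}$, and it is coherent iff no $X_i$ has greater log-odds than $Y$. The inner product in Lemma \ref{projection} becomes a sum over these $N$ propositions, with log-odds in place of $\theta$. So averaging log-odds gives $\WCAP_\GKL$ whenever the average is coherent. For Esme and Farid, it gives log-odds 0 everywhere. Hence $V = L/2 + O(1)$, as $L \to \infty$ with $N$ fixed.

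Let $y$ have log-odds $-L/N$ in all $N$ propositions. For Farid alone, with $p = y$, the inner product in Lemma \ref{projection} is
\[
\frac{L}{N} \sum^{N-1}_{i=1} \big( z(Y) - z(X_i) \big) \geq 0.
\]
So $y$ is his fix. The standard procedure therefore returns log-odds $-L/(2N)$ in each $X_i$ and $(L - L/N)/2$ in $Y$. At $v_0$, its inaccuracy is $(L - L/N)/2 + O(1)$, while the agents' average inaccuracy is $L/2 + O(1)$. So its guaranteed gain is at most $L/(2N) + O(1)$. Theorem \ref{gkl}(i) gives the matching lower bound. \hfill $\Box$

\subsection{Proof of Theorem \ref{general}}

\noindent \emph{Proof of Theorem \ref{general}(i).} The relative interiors of the facets of $P_\F$ are dense in its relative boundary. So we can choose $y \in (0,1)^\F$ in the relative interior of a facet. Define an inner product by
\[
(u, u') = \frac12 \sum_{X \in \F} \varphi''(y(X))\, u(X)\, u'(X),
\]
and let $\|\cdot\|$ be its norm. By Taylor's theorem,
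\begin{equation}\label{taylor}
\D(c, c') = (1 + o(1)) \|c - c'\|^2 \quad \mbox{as } c, c' \to y.
\end{equation}
Let $e$ be the inward unit normal to the facet for this inner product, taken within the affine hull of $P_\F$. Then $(e, p - y) \geq 0$ for all $p \in P_\F$, and $y + t_0 e \in P_\F$ for some $t_0 > 0$.

Suppose $T \circ R$ has finite price $\rho$. For small $t > 0$, let $a_t = y + te$, $b_t = y - te$ and $\hat b_t = R(b_t)$. Note that $b_t \in (0,1)^\F$. By Lemma \ref{two-profiles}(i), $\D(y, \hat b_t) \leq \D(y, b_t) = O(t^2)$. Since $d(x, x')$ strictly increases as $x'$ moves away from $x$, it follows that $\hat b_t \to y$. Then (\ref{taylor}) gives $\|y - \hat b_t\| = O(t)$. And since $(e, \hat b_t - y) \geq 0$,
\[
\|a_t - \hat b_t\|^2 - \|y - \hat b_t\|^2 \leq t^2.
\]
Apply Lemma \ref{two-profiles}(ii) to $a_t$ and $b_t$, with $z = y$ and $\lambda = 1 - t/t_0$. Each divergence that occurs is $O(t^2)$. So (\ref{taylor}) turns the inequality into
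\[
4t^2 + o(t^2) \leq \rho \big( 2t^2 + o(t^2) \big).
\]
Hence $\rho \geq 2$. \hfill $\Box$\bigskip

\noindent \emph{Proof of Theorem \ref{general}(ii).} Suppose $\tau(\varphi)$ is finite. By continuity, the inequality
\[
d(s,t) \leq \tau(\varphi) \big( d(s,x) + d(x,t) \big)
\]
holds for all $s, x, t \in [0,1]$ such that $\varphi'(x)$ and $\varphi'(t)$ are finite. Sum it over the agenda and apply Proposition \ref{formula}. \hfill $\Box$\bigskip

\noindent \emph{Proof of Theorem \ref{general}(iii).} We may assume that $\rho_0 \geq 1$. Choose $s, x, t \in (0,1)$ with $d(s,t) > \rho_0 (d(s,x) + d(x,t))$. In one dimension, (\ref{three}) reads
\begin{equation}\label{three-one}
d(s, t) = d(s, x) + d(x, t) + (\varphi'(t) - \varphi'(x))(x - s).
\end{equation}
The last term must be positive. So $t - x$ and $x - s$ have the same sign $\sigma \in \{-1, 1\}$.

For a large integer $\ell$, let the agenda be $\{X, Y_1, \ldots, Y_{2\ell^3}\}$. Let its worlds be exactly the truth-value assignments $v$ that satisfy
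\begin{equation}\label{constraint}
\sigma \ell^2 v(X) + \sum_i v(Y_i) \leq \ell^3.
\end{equation}
Each proposition is contingent. Write $(p; u)$ for the credence function that gives $p$ to $X$ and $u$ to every $Y_i$. Let
\[
h(p) = \frac12 - \frac{\sigma p}{2\ell},
\]
so that $(p; h(p))$ satisfies (\ref{constraint}) with equality.

Both $(0;0)$ and $(1;0)$ are omniscient credence functions. The point $(0; h(0))$ is the average of the worlds at which $X$ is false and exactly $\ell^3$ of the $Y_i$ are true. The point $(1; h(1))$ is the average of those at which $X$ is true and exactly $\ell^3 - \sigma \ell^2$ of the $Y_i$ are true. So $(p; 0)$ and $(p; h(p))$ are coherent for all $p \in [0,1]$.

Let $y = (x; h(x))$ and $b = (t; u)$, where $u$ is defined by
\[
\varphi'(u) - \varphi'(h(x)) = \frac{|\varphi'(t) - \varphi'(x)|}{\ell^2}.
\]
Since $h(x) \to 1/2$ and $\varphi''(1/2) > 0$, such a $u$ exists for large $\ell$, and $u - h(x) = O(\ell^{-2})$. Hence
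\[
\D(y, b) = d(x, t) + 2\ell^3 \cdot O(\ell^{-4}) = d(x,t) + O(1/\ell).
\]
The vector $\theta(b) - \theta(y)$ is a positive multiple of the vector of coefficients in (\ref{constraint}), and $y$ satisfies that constraint with equality. So $\Fix_\D(b) = y$, by Lemma \ref{projection}.

Now put
\[
a = (s; h(x)), \qquad z = (s; h(s)), \qquad z' = (s; 0), \qquad \lambda = h(x)/h(s).
\]
Then $a = \lambda z + (1-\lambda) z'$. Since $\sigma(x - s) > 0$, we have $0 < \lambda < 1$, and $\lambda \to 1$ as $\ell \to \infty$. Since $z$ also satisfies (\ref{constraint}) with equality, (\ref{three}) gives $\D(z, b) - \D(z, y) = \D(y, b)$. Finally, $\D(a, y) = d(s, x)$ and $\D(a, b) \geq d(s, t)$. So, if $T \circ \Fix_\D$ has finite price $\rho$, Lemma \ref{two-profiles}(ii) gives
\[
\rho \geq \frac{d(s,t)}{d(s,x)/\lambda + d(x,t) + O(1/\ell)}.
\]
The right-hand side does not depend on $T$, and it exceeds $\rho_0$ for large $\ell$. \hfill $\Box$\bigskip

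\noindent \emph{Proof of Theorem \ref{general}(iv).} Take $s = x - \delta$ and $t = x + \delta$ in $(0,1)$, where $\delta \neq 0$ may have either sign. The last term of (\ref{three-one}) is then $(\varphi'(t) - \varphi'(x))(t - x) = d(t,x) + d(x,t)$. So
\[
d(s,t) = 2 \big( d(s,x) + d(x,t) \big) + \big[ d(x + \delta, x) - d(x - \delta, x) \big].
\]
The term in square brackets changes sign with $\delta$. So $\tau(\varphi) \geq 2$, and equality requires that $d(x+\delta, x) = d(x-\delta, x)$ for all such $x$ and $\delta$. Differentiating twice in $\delta$ gives $\varphi''(x + \delta) = \varphi''(x - \delta)$. Then $\varphi''$ is constant, and $\D$ is a positive multiple of $\SED$. Conversely, $(s-t)^2 \leq 2((s-x)^2 + (x-t)^2)$, so every positive multiple of $\SED$ has $\tau(\varphi) = 2$.

Finally, suppose $\varphi'$ is unbounded. Replacing $\varphi(x)$ by $\varphi(1-x)$ if necessary, which leaves $\tau$ unchanged, we may assume that $\varphi'(t) \to -\infty$ as $t \to 0$. Fix $0 < x < s < 1$. As $t \to 0$, we have $d(s,t)/|\varphi'(t)| \to s$ and $d(x,t)/|\varphi'(t)| \to x$. So $\tau(\varphi) \geq s/x$, and this can be made as large as we like. \hfill $\Box$

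\end{document}
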